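# Local simultaneous convexification of planar gas networks: a sharp error bound independent of network size

Claude

*Autonomous unpublished manuscript*

**Abstract** Simultaneous convexification strengthens relaxations of gas network problems by convexifying several pressure-loss functions at once. It is usually applied to small parts of a network, such as single junctions. We determine how much is lost compared with convexifying all functions over the whole flow polytope, for planar networks whose variable demands lie on one face. The intersection of the convex hulls of the subnetworks of radius $r$ lies within $O(r^{-1/2})$ of the global hull, in every coordinate and relative to the range of that coordinate. The radius is measured in the dual graph, weighted by the slack of a reference flow. The constant is absolute, and the flow bounds, flow directions, junction degrees and continuous pipe laws are arbitrary. The rate is optimal already for the Weymouth law. If the laws are Lipschitz and some flow has slack proportional to the widest flow interval on every pipe, we obtain linear relaxations of any fixed accuracy and of quadratic size. For the Weymouth law on 3-edge-connected networks of this kind, they approximate every linear objective within an arbitrarily small fraction of its range.

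**Keywords** Mixed-integer nonlinear programming · Simultaneous convexification · Gas network optimization · Planar graphs · Extended formulations

## 1 Introduction

This work studies how well the convex hull associated with a gas network is approximated by the convex hulls of its parts. Spatial branch and bound relies on convex relaxations, which solvers usually build for one nonlinear function at a time. Convexifying several functions together can be much stronger [22]. The resulting hull is described by the convex envelopes of all linear combinations of these functions [4].

Liers, Martin, Merkert, Mertens and Michaels [14] turned this description into a separation method. They carried it out for a junction of three pipes with one undetermined flow direction and observed large improvements of the dual bounds. They also point out that their cuts come from single junctions, so they do not separate from the hull of the whole network. Their paper closes by asking for tight approximations of the envelopes that keep the separation problem convex.

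Exact hulls are known for small structures. These include quadratic functions on low-dimensional polytopes [1], a single pipe [19], and separable quadratic functions on a simplex [6,8]. The loss caused by convexifying term by term has been quantified for bilinear and multilinear functions [7,16]. For networks of bounded treewidth, Bienstock and Muñoz [5] give linear programs of polynomial size whose solutions satisfy the constraints approximately.

Planar graphs have unbounded treewidth. The standard approach there is to cut the graph into pieces and to repair the solution along the cuts [2]. This yields approximation schemes for constraint satisfaction problems without hard constraints [21], and with hard constraints that can be repaired locally [17]. Flow conservation with flow bounds has no such repair. A local solution may push gas coherently across a whole piece, and undoing this can require a boundary layer as wide as the piece itself.

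We show that local convexification nevertheless converges, uniformly over all planar networks. Our results are the following.

1. The hulls of the subnetworks of radius $r$ determine the global hull up to an error of $O(r^{-1/2})$ on every arc (Theorem 2). The radius refers to a weighted dual metric. No assumption is made on the flow bounds, and the approximating point is a convex combination of exactly feasible flows.
2. The rate cannot be improved, even for the Weymouth law with fixed flow directions (Proposition 2).
3. For Lipschitz laws and under a slack condition, there are linear relaxations of any fixed accuracy whose size is quadratic in the number of arcs (Theorem 3). In this setting they provide the approximations asked for in [14].
4. For the Weymouth law on 3-edge-connected planar networks, under the same slack condition, the error is a small fraction of the range of each objective (Theorem 4).

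The main tool is a flattening result (Proposition 1). It replaces a random potential on an arbitrary graph by one that stays within distance $L$ of the original mean. The distribution of each edge increment changes by only $O(1/L)$. The construction borrows lamination and refinement near a boundary from the calculus of variations [11,13]. To our knowledge, a version that is uniform over all graphs and all distributions is new. We also use the lattice structure of planar flows [10] and a covering theorem for minor-free graphs [9,15], which goes back to [12].

Sect. 2 defines the global and local relaxations. Sect. 3 develops the method for gluing local solutions. Sect. 4 proves the error bound and its sharpness. The linear relaxations are derived in Sect. 5.

## 2 Global and local convex relaxations

Let $G$ be a connected directed multigraph with arc set $E$, $m=|E|$, and incidence matrix $A$. Given demands $b$ and finite bounds $l\le u$, we consider the flow polytope
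$$P:=\{q\in\mathbb R^E \mid Aq=b,\ l\le q\le u\},$$
which we assume to be nonempty. Every arc has a continuous *law* $g_e:[l_e,u_e]\to\mathbb R$. The *Weymouth law* for gas pipes is $g_e(q_e)=q_e|q_e|$. With $g(q):=(g_e(q_e))_{e\in E}$, the *global hull* is
$$Y:=\operatorname{conv}\{(q,g(q)) \mid q\in P\}.$$
We denote its points by $(x,z)$. We also set
$$w_e:=u_e-l_e,\qquad \omega_e:=\max g_e-\min g_e,\qquad U:=\max_e w_e,$$
and assume $U>0$.

In a gas network model, the squared pressures enter through linear equations $\pi_i-\pi_j=c_ez_e$. We regard these equations and the pressure bounds as side constraints. They are not part of the set being convexified.

A variable demand is modeled by an arc with law zero from an additional root node. Planarity always refers to the graph including this root. It therefore holds if the pipe network can be drawn in the plane with all variable demands on one face. Fixed demands may be placed anywhere.

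**Definition 1** The *local hull* of a set $S\subseteq E$ is
$$Y(S):=\operatorname{conv}\{(q_e,g_e(q_e))_{e\in S} \mid Aq=b,\ l_e\le q_e\le u_e \text{ for } e\in S\}.$$

Bounds and laws outside $S$ play no role here. If $S$ consists of the pipes at a node whose removal leaves $G$ connected, the only equation on $q_S$ is conservation at that node. This gives the junction hulls studied in [14].

Now let $G$ be planar. Fix an embedding and a *reference flow* $q^0\in P$. Let $H=(W,E)$ be the directed dual graph, whose vertices are the faces of $G$. For a *potential* $\phi\in\mathbb R^W$, write $\nabla_e\phi:=\phi(e^+)-\phi(e^-)$, where $e^-$ and $e^+$ are the tail and head of $e$ in $H$. Planar duality gives
$$Aq=b\iff q=q^0+\nabla\phi\ \text{ for some }\phi\in\mathbb R^W. \tag{1}$$

**Definition 2** Give each edge of $H$ the length
$$\lambda_e:=\min\{q^0_e-l_e,\ u_e-q^0_e\}/U\ \in[0,\tfrac12].$$
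Let $d$ be the shortest-path distance, ignoring orientations. Let $B(v,r)$ be the closed ball of radius $r$ around $v\in W$, and let $S(v,r)$ be the set of edges with both ends in it. For $r\ge1$, the *local relaxation of radius $r$* is
$$Y_r:=\{(x,z) \mid Ax=b,\ (x_S,z_S)\in Y(S)\text{ for all } S=S(v,r),\ v\in W\}.$$

Clearly $Y\subseteq Y_r$. Every arc, and every junction of degree three, is contained in some $S(v,1)$. Overlapping local hulls share only the two numbers $x_e$ and $z_e$ on each arc.

We say that the *slack condition* holds with parameter $\kappa$ if $\lambda_e\ge1/\kappa$ for all $e$. In that case $\kappa\ge2$, and every vertex of $B(v,r)$ can be reached from $v$ inside the ball in at most $\kappa r$ steps. If the faces of $G$ also have bounded size, then $|S(v,r)|$ is bounded independently of the size of the network. We do not assume the slack condition before Sect. 5.

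## 3 A gluing method for random potentials

A point of a local hull is the expectation of a random flow. By (1), we therefore have to combine locally feasible random potentials into a globally feasible one. We first collect operations that preserve feasibility. We then flatten a single random potential, and finally glue flattened potentials together.

Throughout this section, $H=(W,E)$ is an arbitrary finite connected directed multigraph. Each edge has a closed interval $I_e\ni0$ of length at most $1$. A potential $\phi$ is *feasible on* $S\subseteq E$ if $\nabla_e\phi\in I_e$ for all $e\in S$. The length $\lambda_e$ is the distance from $0$ to the nearer endpoint of $I_e$, and $d$, $B(v,r)$ and $S(v,r)$ are defined as before. For $U=1$ and $I_e=[l_e-q^0_e,u_e-q^0_e]$, this agrees with Sect. 2.

### 3.1 Monotone combinations

**Observation 1** *Let $\psi^1,\dots,\psi^k$ be feasible on an edge $e$.*

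1. *Let $M:\mathbb R^k\to\mathbb R$ be nondecreasing in each argument, with $M(a+t\mathbf 1)=M(a)+t$ for all $t\in\mathbb R$. Then $M(\psi^1,\dots,\psi^k)$, formed vertex by vertex, is feasible on $e$.*
2. *If the numbers $\psi^j(e^-)$ differ pairwise by more than $1$, then the numbers $\psi^j(e^+)$ are in the same order.*

*Proof* We have $\psi^j(e^-)+\min I_e\le\psi^j(e^+)\le\psi^j(e^-)+\max I_e$. Applying $M$ proves the first claim. The second holds because each difference $\psi^i-\psi^j$ changes by at most $1$ along $e$. □

In particular, maxima and medians preserve feasibility. Selecting a potential by its value could, however, distort the distribution of its increments. Condition 2 of the next definition prevents this.

**Definition 3** Let $\phi$ be a finitely supported random potential that is feasible on $S$. An *$\varepsilon$-copy* of $\phi$ is a random potential $\psi$, feasible on $S$, together with real random variables $\Lambda_e$, $e\in S$, called *labels*. For every $e\in S$ we require that

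1. $\Lambda_e$ has the same distribution as $\nabla_e\phi$,
2. $\Lambda_e$ is independent of $\psi(e^-)$,
3. $\Pr[\nabla_e\psi\ne\Lambda_e]\le\varepsilon$.

We say that the copy *fails* on $e$ when $\nabla_e\psi\neq\Lambda_e$.

**Observation 2** *Take mutually independent copies $\psi^j$ with labels $\Lambda^j$, and further independent random shifts. Conditioned on the shifts and on all values $\psi^j(e^-)$, each label $\Lambda^j_e$ retains its distribution.*

This is immediate from condition 2.

### 3.2 Flattening a random potential

We first bound the fluctuation in mean square.

**Lemma 1** *Let $\phi$ be a finitely supported random potential that is feasible on $S$ and has mean zero. For every $T>0$ there is a $(2/T)$-copy $\psi$ of $\phi$ with $\mathbb E\,\psi(v)^2\le3T^2$ for all $v\in W$.*

*Proof* We construct a sequence of random potentials $\psi$, feasible on $S$, with labels satisfying condition 1. We maintain a decomposition $\psi(v)=D_v+N_v$ into two variables of mean zero such that $N_{e^-}$ is independent of $\Lambda_e$. Initially, $\psi=D=\phi$, $N=0$ and $\Lambda_e=\nabla_e\phi$.

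*One round with amplitude $\tau$.* Let $\sigma$ be the $8\tau$-periodic function with $\sigma(y)=|y|/2-\tau$ on $[-4\tau,4\tau]$. Take two independent samples $(\psi,\Lambda,D,N)$ and $(\psi',\Lambda',D',N')$ of the current stage, and an independent uniform $\theta\in[0,8\tau]$. Define
$$\psi^{\rm new}:=\tfrac12(\psi+\psi')+\sigma(\psi-\psi'+\theta).$$
As a function of $(\psi,\psi')$, the right-hand side has gradient $(1,0)$ where $\sigma$ increases and $(0,1)$ where $\sigma$ decreases. By Observation 1, $\psi^{\rm new}$ is feasible on $S$.

For each vertex $v$, the phase $y_v:=\psi(v)-\psi'(v)+\theta$ modulo $8\tau$ is uniform and independent of the two samples. Hence $\sigma(y_v)$ is uniform on $[-\tau,\tau]$, and the sign of the slope of $\sigma$ at $y_v$ is uniform. This value, this sign and the two samples are mutually independent.

Set $\Lambda^{\rm new}_e:=\Lambda_e$ if the slope at $y_{e^-}$ is positive, and $\Lambda_e^{\rm new}:=\Lambda'_e$ otherwise. Further, set
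$$D^{\rm new}_v:=\tfrac12(D_v+D'_v),\qquad N^{\rm new}_v:=\tfrac12(N_v+N'_v)+\sigma(y_v).$$
Conditioned on $N_{e^-}$, $N'_{e^-}$ and $y_{e^-}$, both old labels retain their distribution. So the new label satisfies condition 1 and is independent of $N^{\rm new}_{e^-}$. Moreover,
$$\mathbb E(D^{\rm new}_v)^2=\tfrac12\mathbb E D_v^2,\qquad \mathbb E(N^{\rm new}_v)^2=\tfrac12\mathbb E N_v^2+\tfrac13\tau^2 .$$

The phase changes by at most $1$ along an edge $e\in S$. Unless $y_{e^-}$ is within distance $1$ of a breakpoint of $\sigma$, the increment $\nabla_e\psi^{\rm new}$ therefore equals that of the selected sample. The exceptional event has probability at most $1/(2\tau)$. Since the selection is independent of the samples, the failure probability grows by at most $1/(2\tau)$.

*Iteration.* Perform $n$ rounds with amplitudes $(4/3)^jT$, in the order $j=n-1,\dots,0$. The failure probability on each edge is then at most
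$$\frac1{2T}\sum_{j\ge0}\Big(\frac34\Big)^j=\frac2T .$$
Furthermore,
$$\mathbb E N_v^2\le\frac{T^2}3\sum_{j\ge0}\Big(\frac89\Big)^j=3T^2,\qquad \mathbb E D_v^2=2^{-n}\,\mathbb E\,\phi(v)^2 .$$

The joint distributions of $(\psi,\Lambda)$ are thus tight as $n\to\infty$. Take a weak limit along a subsequence. Feasibility and condition 1 pass to the limit. So do the failure bound, because failure is an open event, and the bound $3T^2$ on the second moment, by lower semicontinuity. Finally, $D_v\to0$ in mean square. The limit distribution of $(\psi(e^-),\Lambda_e)$ is therefore the limit of the product distributions of $(N_{e^-},\Lambda_e)$. This proves condition 2. □

Gluing requires a bound that always holds. We obtain it by cutting off large values with copies of smaller amplitude. These fail more often, but they are rarely used.

**Proposition 1** *Let $\phi$ be a finitely supported random potential that is feasible on $S$. For every $L>0$ there is a $(72/L)$-copy $\psi$ of $\phi$ with*
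$$|\psi(v)-\mathbb E\phi(v)|\le L\qquad\text{for all }v\in W.$$

*Proof* After subtracting $\mathbb E\phi$ and translating the intervals of the edges in $S$, we may assume $\mathbb E\phi=0$. For $L\le72$, take $\psi=0$ with any labels satisfying condition 1. By induction, it suffices to derive the claim for $L>72$ from the claim for $L/4$.

Let $\psi^1,\psi^2$ be $(288/L)$-copies bounded by $L/4$. Let $\psi^0$ be the copy from Lemma 1 with $T=L/16$, and let $\theta$ be uniform on $[-L/8,L/8]$. Take all four independent, and set
$$\psi:=\operatorname{median}\big(\psi^1-\tfrac34L,\ \ \psi^0+\theta,\ \ \psi^2+\tfrac34L\big).$$
The first argument lies in $[-L,-L/2]$ and the third in $[L/2,L]$, so $|\psi|\le L$. By Observation 1, $\psi$ is feasible on $S$. Give $e\in S$ the label of the argument that attains the median at $e^-$, breaking ties by index. Observation 2 yields conditions 1 and 2.

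By Observation 1, failure on $e$ requires one of the following events.

- The second argument is within distance $1$ of one of the other two at $e^-$. Because of $\theta$, this has probability at most $16/L$.
- The copy $\psi^0$ fails on $e$. This has probability at most $32/L$.
- The copy $\psi^1$ or $\psi^2$ is selected at $e^-$ and fails on $e$. Selecting $\psi^1$ requires $\psi^0(e^-)\le-3L/8$, and selecting $\psi^2$ requires $\psi^0(e^-)\ge3L/8$. By independence and Markov's inequality, the probability is at most
$$\frac{3(L/16)^2}{(3L/8)^2}\cdot\frac{288}L=\frac{24}L .$$

The three bounds add up to $72/L$. □

### 3.3 Gluing local potentials

We use the following covering theorem, proved by Liu [15, Theorem 1.3] and independently by Distel [9].

**Lemma 2** ([9,15]) *For every finite graph $K$ there is a constant $c>0$ with the following property. Let a finite graph without a $K$-minor have nonnegative edge lengths, and let $\rho>0$. Then its vertices are covered by three families of sets such that every set has diameter at most $c\rho$, and distinct sets of the same family have distance greater than $\rho$.*

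Distances are measured in the whole graph. The cited statement has positive lengths and no loops. Our form follows by contracting the edges of length zero and deleting loops.

The total variation distance of two distributions is $\sup_X|\mu(X)-\nu(X)|$, taken over Borel sets $X$.

**Theorem 1** *For every finite graph $K$ there is a constant $C$ with the following property. Let $H$ have no $K$-minor, let $r\ge1$, and let $\bar\phi$ be a potential. For each $v\in W$, let $\phi^v$ be a finitely supported random potential that is feasible on $S(v,r)$ and satisfies*
$$\mathbb E\nabla_e\phi^v=\nabla_e\bar\phi\qquad\text{for all } e\in S(v,r).$$
*Then there is a random potential $\psi$, feasible on all of $E$, such that for every edge $e$ the distribution of $\nabla_e\psi$ is within total variation distance $C/\sqrt r$ of a mixture of the distributions of those $\nabla_e\phi^v$ with $e\in S(v,r)$.*

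*Proof* With $c$ from Lemma 2, put $t:=r/(4c+2)$. We prove the bound $60/\sqrt t$, so that $C=60\sqrt{4c+2}$. For $t\le900$ the bound exceeds $1$, and $\psi=0$ suffices. Let $t>900$, and set
$$\delta:=30/\sqrt t<1,\qquad L:=\delta t/4.$$
Each ball $B(v,r)$ induces a connected subgraph. After adding a constant to $\phi^v$, we may thus assume $\mathbb E\phi^v=\bar\phi$ on that ball.

*Three potentials.* Apply Lemma 2 with $\rho=4t$, and call the families $\mathcal Z_1,\mathcal Z_2,\mathcal Z_3$. For each nonempty set $Z$ in them, choose $v_Z\in Z$, and let $Z^+$ consist of the vertices within distance $2t$ of $Z$. Then $Z^+\subseteq B(v_Z,r)$, and the sets $Z^+$ of one family are disjoint.

Let $S_j$ be the set of edges with both ends in the same set $Z^+$ for some $Z\in\mathcal Z_j$. Define $\chi^j$ to equal $\phi^{v_Z}$ on each such $Z^+$, and $\bar\phi$ elsewhere. Then $\chi^j$ is feasible on $S_j$ and has mean $\bar\phi$.

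*Raising each potential on its own sets.* Consider
$$h_j(v):=\max\big\{0,\ t-d\big(v,\textstyle\bigcup\mathcal Z_j\big)\big\}.$$
This potential is feasible on $E$, because $|\nabla_eh_j|\le\lambda_e$. If $h_j(v)>0$, then all edges at $v$ belong to $S_j$, because edges have length at most $1/2\le t$.

Let $\hat\chi^j$ be a sample of $\chi^j$ with probability $1-\delta$, and $h_j$ with probability $\delta$. Proposition 1, applied on $S_j$, gives independent $(72/L)$-copies $\psi^j$ of $\hat\chi^j$ with
$$|\psi^j-(1-\delta)\bar\phi-\delta h_j|\le L. \tag{2}$$
With independent uniform shifts $\theta_j\in[0,L]$, define
$$\psi:=\max_{j=1,2,3}(\psi^j+\theta_j).$$

*Feasibility.* At every vertex $v$, some index $i$ has $h_i(v)=t$. By (2) and $\delta t=4L$,
$$\psi^i(v)+\theta_i\ge(1-\delta)\bar\phi(v)+3L.$$
In contrast, $h_j(v)=0$ implies $\psi^j(v)+\theta_j\le(1-\delta)\bar\phi(v)+2L$. So every index $j$ that attains the maximum at $v$ has $h_j(v)>0$.

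At both ends of an edge $e$, the potential $\psi$ therefore equals the maximum over the indices $j$ with $e\in S_j$. By Observation 1, it is feasible on $e$.

*Distribution of the increments.* Give $e$ the label of the index that attains the maximum at $e^-$, breaking ties by index. By Observation 2, the distribution of this label is a mixture of the distributions of $\nabla_e\hat\chi^j$ with $e\in S_j$. It is thus within distance $\delta$ of a mixture of the required form.

The increment $\nabla_e\psi$ equals the label unless one of these copies fails on $e$, or two of the shifted values at $e^-$ are within distance $1$. The total variation distance is therefore at most
$$\delta+3\cdot\frac{72}L+3\cdot\frac2L=\delta+\frac{888}{\delta t}\le\frac{60}{\sqrt t}.\qquad\square$$

The excluded minor is necessary. Sparse random graphs with their short cycles removed give graphs of arbitrarily large girth in which every cut misses a third of the edges. Let $I_e=[-\frac12,\frac12]$. For large girth each ball induces a tree, which carries a random potential of mean zero with all increments $\pm\frac12$. For a global potential $\psi$, however, an edge with such an increment is cut by the parity of $\lfloor2\psi\rfloor$. Some edge thus has error at least $1/3$.

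## 4 The convex hull of a planar network

We return to the setting of Sect. 2. We first derive the error bound and then show that its rate is optimal.

### 4.1 Error of the local relaxation

**Theorem 2** *There is an absolute constant $C\ge1$ with the following property. Let $G$ be planar, with arbitrary demands, flow bounds, continuous laws and reference flow $q^0\in P$. Let $r\ge1$. For every $(x,z)\in Y_r$ there is a point $(x',z')\in Y$ with*
$$|x_e-x'_e|\le\frac C{\sqrt r}\,w_e\quad\text{and}\quad|z_e-z'_e|\le\frac C{\sqrt r}\,\omega_e\qquad\text{for all }e\in E.$$

*Proof* Rescale the flows so that $U=1$, and write $x=q^0+\nabla\bar\phi$. For $S=S(v,r)$, the point $(x_S,z_S)$ is a finite convex combination as in Definition 1. By (1), there is a finitely supported random potential $\phi^v$, feasible on $S$, with
$$\mathbb E(q^0_e+\nabla_e\phi^v)=x_e,\qquad\mathbb E\,g_e(q^0_e+\nabla_e\phi^v)=z_e\qquad(e\in S). \tag{3}$$

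The dual graph has no $K_5$-minor. Theorem 1 therefore gives a random flow $q=q^0+\nabla\psi\in P$. Its expectation $(x',z'):=\mathbb E(q,g(q))$ belongs to the compact convex set $Y$.

The identities (3) also hold for every mixture of the local distributions on $e$. A change of $\varepsilon$ in total variation changes the expectation of a function by at most $\varepsilon$ times the length of its range. Applying this to the identity function and to $g_e$ proves the claim. □

The proof uses no modulus of continuity. It also applies unchanged to several laws per arc.

### 4.2 Sharpness

**Proposition 2** *For every $r\ge1$ there is a 3-edge-connected planar network with the Weymouth law, nonnegative flows and $\kappa=4$, and a point $(x,z)\in Y_r$, with the following property. If $(x',z')\in Y$ satisfies $|x_e-x_e'|\le\varepsilon w_e$ and $|z_e-z_e'|\le\varepsilon\omega_e$ for all $e$, then*
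$$\varepsilon\ge\frac1{50\sqrt r}.$$

*Proof* We describe the dual graph $H$. Put $n:=\lceil2\sqrt r\rceil$ and $N:=\lfloor8r\rfloor+1$. Take vertices $a_0,\dots,a_n$, *short* edges $a_i\to a_{i+1}$ with bounds $[0,2]$, and *long* edges $a_i\to a_{i+2}$ with bounds $[0,4]$. Add a vertex $o$ and two directed paths, from $o$ to $a_0$ and from $o$ to $a_n$. Each path has $N$ edges with bounds $[0,2]$.

This graph is simple and planar, so its dual $G$ is 3-edge-connected. Let $q^0$ be the vector of midpoints, and set $b:=Aq^0$. Then $U=4$, and the slack condition holds with $\kappa=4$.

Let $(x_e,z_e)$ be $(1,2)$ on short edges, $(2,8)$ on long edges, and $(0,0)$ on the paths. The two paths have the same number of edges, so $x-q^0$ is the gradient of a potential. Hence $Ax=b$.

Since $d(o,a_n)=N/4>2r$, every set $S=S(v,r)$ misses an edge of the path to $a_n$. Let $\chi(a_i)=i$, and let $\chi$ be constant along all path edges except this missing one. The flows $x\pm\nabla\chi$ satisfy the bounds on $S$, and averaging them and their law values gives $(x_S,z_S)$. Thus $(x,z)\in Y_r$.

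Now represent $(x',z')$ by a random flow $q=x+\nabla\phi\in P$. Put $\xi_i:=\phi(a_{i+1})-\phi(a_i)\in[-1,1]$. On the long edge starting at $a_i$ we have
$$2\,\mathbb E\big(2-|\xi_i+\xi_{i+1}|\big)\le\mathbb E\,q_e(4-q_e)=4x'_e-z'_e\le32\varepsilon .$$
Both $|\xi_i-\xi_{i+1}|$ and $1-|\xi_i|$ are at most $2-|\xi_i+\xi_{i+1}|$. It follows that $\mathbb E|\xi_0|\ge1-16\varepsilon$ and $\mathbb E|\xi_i-\xi_0|\le16i\varepsilon$. Summing gives
$$\mathbb E|\phi(a_n)-\phi(a_0)|\ge n-8n(n+1)\varepsilon .$$

On the other hand, the $2N$ path flows are nonnegative and have expectation at most $2\varepsilon$ each. The left-hand side is therefore at most $4N\varepsilon$. We conclude that
$$1\le\big(8(n+1)+4N/n\big)\varepsilon\le\big(32\sqrt r+18\sqrt r\big)\varepsilon.\qquad\square$$

## 5 A separation method for whole networks

We now approximate the local hulls by linear programs. We then derive a relative error bound for the Weymouth law and treat networks that are close to planar. The *size* of an extended formulation is its number of variables and constraints.

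### 5.1 Linear relaxations and consistent underestimators

**Theorem 3** *Let $G$ be planar and satisfy the slack condition with parameter $\kappa$. Let each $g_e$ be $K_e$-Lipschitz, and let $0<\varepsilon<1$. There is a polytope $R$ with $Y\subseteq R\subseteq P\times\mathbb R^E$ that has an explicit extended formulation of size*
$$2^{O(\kappa\varepsilon^{-2}\log(\kappa/\varepsilon))}\,m^2 .$$
*For every $(x,z)\in R$ there is a point $(x',z')\in Y$ with $|x_e-x'_e|\le\varepsilon w_e$ and $|z_e-z'_e|\le\varepsilon K_ew_e$ for all $e$.*

*Proof* Rescale so that $U=1$. Put $r:=(2C/\varepsilon)^2$, $\eta:=\varepsilon/4$ and $h:=\eta/\kappa$. Then $h\le\eta\lambda_e\le\eta w_e$. Extend each $g_e$ continuously by constants outside its interval.

For $B=B(v,r)$ and $S=S(v,r)$, call $\phi\in h\mathbb Z^B$ a *grid potential* if
$$q_e:=q^0_e+\nabla_e\phi\in[l_e-h,u_e+h]\qquad\text{for all } e\in S.$$
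Let $Q_v$ be the convex hull of the corresponding points $(q_e,g_e(q_e))_{e\in S}$. Define $R$ as the set of all $(x,z)$ with $x\in P$ such that, for each $v$, some point $(x_S,\hat z)\in Q_v$ satisfies $|z_e-\hat z_e|\le K_eh$ on $S$.

*Validity.* Let $q=q^0+\nabla\phi\in P$, and let $\theta$ be uniform on $[0,1]$. The potential $h\lfloor\phi/h+\theta\rfloor$ has mean $\phi$, and its increments differ from those of $\phi$ by at most $h$. Hence $(q,g(q))\in R$. Convexity gives $Y\subseteq R$.

*Accuracy.* A point $(x,z)\in R$ provides a random grid potential on each ball. Divide it by $1+\eta$ and extend it by zero outside the ball. The result is feasible on $S(v,r)$, and each flow value there has moved by at most $\eta w_e$.

These potentials have the common mean gradient $(x-q^0)/(1+\eta)$. Their expected flows are within $\eta w_e$ of $x_e$, and their expected law values are within $2\eta K_ew_e$ of $z_e$. As in the proof of Theorem 2, gluing them by Theorem 1 adds errors of at most $\varepsilon w_e/2$ and $\varepsilon K_ew_e/2$.

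*Size.* Put $k:=\lceil\kappa r\rceil$. The planar graph $(B,S)$ has unweighted radius at most $k$. It therefore has a tree decomposition of width at most $3k+1$ [20], with at most $|B|\le m+1$ bags. Any two values of a grid potential differ by at most $2k(1+h)$.

A *state* of a bag is an assignment of values in $h\mathbb Z$ to its vertices, modulo a common constant, that respects this difference bound and the widened bounds of the edges in the bag. Each bag has at most
$$\big(4k(1/h+1)+1\big)^{3k+1}=2^{O(\kappa\varepsilon^{-2}\log(\kappa/\varepsilon))}$$
states.

Introduce a probability vector on the states of each bag. Require adjacent bags to induce the same distribution on their intersection, again modulo constants. Every random grid potential gives such vectors. Conversely, sampling along the tree and adjusting the constants produces a random grid potential with these marginals. The expectations of $q_e$ and $g_e(q_e)$ are linear in the vector of any bag containing $e$. This is an extended formulation of $Q_v$, and there are at most $m+1$ balls. □

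For $x\in P$ and $\alpha\in\mathbb R^E$, define
$$\operatorname{und}_\alpha(x):=\min\{\alpha^\top z \mid (x,z)\in R\}.$$
This is a convex underestimator of $\alpha^\top g$ on $P$. As a minimum of linear functions of $\alpha$, it is concave in $\alpha$. Substituting it for the convex envelope in the separation problem of [14] gives the convex problem
$$\min_{\|\alpha\|_2\le1}\ \alpha^\top\bar z-\operatorname{und}_\alpha(\bar x).$$
If its value is negative, then $(\bar x,\bar z)\notin R$, and linear programming duality provides a cut that is valid for $Y$. Otherwise $(\bar x,\bar z)\in R$, and Theorem 3 shows that the point is close to the hull of the whole network.

### 5.2 Relative error for the Weymouth law

Simultaneous convexification is most useful when the terms of $\alpha^\top g$ partly cancel. An error that is small on each arc could then still be large compared with the variation of the objective. The next lemma limits such cancellation. For $f(q)=c^\top q+\alpha^\top g(q)$, write $\operatorname{osc}f:=\max_Pf-\min_Pf$.

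**Lemma 3** *Let $G$ be planar and 3-edge-connected, and let it satisfy the slack condition with parameter $\kappa$. Put $s:=U/\kappa$. If $\alpha$ is supported on arcs with the Weymouth law, then*
$$s^2\|\alpha\|_1\le768\operatorname{osc}f .$$

*Proof* The dual graph $H$ is simple. Put $h:=s/2$. For $\beta\in\{0,1\}^W$ and $\sigma\in\{\pm1\}^W$, the flow $q^0+\nabla(h\beta+h\sigma/2)$ belongs to $P$. For fixed $\beta$, its objective value is a multilinear polynomial of degree at most two in $\sigma$, with quadratic part $\sum_e\gamma_e\sigma_{e^-}\sigma_{e^+}$.

If $|q^0_e+h\nabla_e\beta|\ge h$, the flow on $e$ does not change sign as $\sigma$ varies, and then $|\gamma_e|=|\alpha_e|h^2/2$. For uniformly random $\beta$, this happens with probability at least $1/4$. We can therefore fix $\beta$ with
$$\Gamma:=\sum_e|\gamma_e|\ge s^2\|\alpha\|_1/32 .$$

A simple planar graph is the union of three forests [18]. One of them, $F$, carries at least a third of $\Gamma$. Choose an independent uniform sign at one vertex of each component of $(W,F)$. Choose the products $\sigma_{e^-}\sigma_{e^+}$, $e\in F$, independently with means $\frac14\operatorname{sign}\gamma_e$.

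Every $\sigma_v$ then has mean zero. Since $H$ is simple, the ends of an edge outside $F$ have correlation at most $1/16$ in absolute value. The expected objective value thus exceeds its expectation under independent uniform signs by at least
$$\frac14\cdot\frac\Gamma3-\frac1{16}\cdot\frac{2\Gamma}3=\frac\Gamma{24}.$$
Both expectations lie between $\min_Pf$ and $\max_Pf$. □

**Theorem 4** *Let $G$ be planar and 3-edge-connected, and let it satisfy the slack condition with parameter $\kappa$. Let every law be the Weymouth law or zero. Then, for all $c$, $\alpha$ and $r\ge1$,*
$$0\le\min_Pf-\min_{(x,z)\in Y_r}(c^\top x+\alpha^\top z)\le\frac{2000\,C\kappa^2}{\sqrt r}\operatorname{osc}f .$$
*Moreover, for $0<\varepsilon<1$ there is one polytope $R\supseteq Y$, with an extended formulation of size $2^{\operatorname{poly}(\kappa/\varepsilon)}m^2$, for which the corresponding difference is at most $\varepsilon\operatorname{osc}f$ for all $c$ and $\alpha$.*

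*Proof* On arcs with law zero we have $z_e=0$ in all sets considered, so we may take $\alpha_e=0$ there. Subtract from each law its tangent at $q^0_e$, and call the result $\rho_e$. This amounts to an invertible affine change of the coordinates $(x,z)$, which maps $Y$ and $Y_r$ to the corresponding sets for the laws $\rho_e$. The objective becomes $\tilde c^\top x+\alpha^\top z$ plus a constant. We have $|\rho_e(q_e)|\le(q_e-q^0_e)^2$, and $\rho_e$ is $2U$-Lipschitz.

Let $(x',z')\in Y$ approximate $(x,z)$ with accuracy $\eta$, as provided by Theorem 2 or Theorem 3 for these laws. Then $\xi:=x-x'$ satisfies $A\xi=0$ and $|\xi_e|\le\eta U$. Also, $|z_e-z'_e|\le2\eta U^2$.

The flow $q^0+\xi/(\kappa\eta)$ differs from $q^0$ by at most $s=U/\kappa$ on each arc, so it belongs to $P$. Comparing its objective value with $f(q^0)$ and using Lemma 3 gives
$$|\tilde c^\top\xi|\le\kappa\eta\,(\operatorname{osc}f+s^2\|\alpha\|_1)\le769\,\kappa\eta\operatorname{osc}f .$$
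Lemma 3 also gives
$$|\alpha^\top(z-z')|\le2\eta\kappa^2s^2\|\alpha\|_1\le1536\,\kappa^2\eta\operatorname{osc}f .$$
Since $\kappa\ge2$, the sum is at most $2000\,\kappa^2\eta\operatorname{osc}f$. The first claim follows with $\eta=C/\sqrt r$. For the second, apply Theorem 3 with accuracy $\eta=\varepsilon/(2000\kappa^2)$ and undo the change of coordinates. □

### 5.3 Nearly planar networks with arbitrary bounds

If the approximating flows may slightly exceed their bounds, the slack condition can be dropped. We can then also allow a fixed number of crossing pipes or arbitrarily placed variable demands.

**Corollary 1** *Let $F$ be a set of $k$ arcs such that $G-F$ is connected and planar, and let $0<\varepsilon<1$. Widen all flow intervals by $\varepsilon U/2$ on both sides. Let each $g_e$ be defined and $K_e$-Lipschitz on its widened interval, and let $Y^+$ be the resulting global hull.*

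*Then there is a polytope $R\supseteq Y$ with an extended formulation of size $O_{k,\varepsilon}(m^2)$ such that, for every $(x,z)\in R$, some $(x',z')\in Y^+$ satisfies $|x_e-x'_e|\le\varepsilon U$ and $|z_e-z'_e|\le\varepsilon K_eU$ for all $e$.*

*Proof* Fix $q^0\in P$ and put $h:=\varepsilon U/4$. By the integrality of flow polytopes, every $q\in P$ is a convex combination of flows $\tilde q\in q^0+h\mathbb Z^E$ with $A\tilde q=b$ and $\|\tilde q-q\|_\infty\le h$.

Consider all vectors $y\in q^0_F+h\mathbb Z^F$ that extend to a flow within the bounds widened by $h$. There are at most $(4/\varepsilon+3)^k$ of them. For each one, fix the flow $y$ on $F$, and consider $G-F$ with adjusted demands and bounds widened by $2h$. Its intervals have width at most $2U$. The extension of $y$ is a reference flow that satisfies the slack condition with $\kappa=8/\varepsilon$.

Apply Theorem 3 with accuracy $\varepsilon/4$, and append the fixed coordinates $(y_e,g_e(y_e))_{e\in F}$. Let $R$ be the convex hull of the union of these polytopes, enlarged by $\pm K_eh$ in each coordinate $z_e$.

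The first paragraph shows $Y\subseteq R$. Every point of $R$ is within $\varepsilon U/2$ in each $x_e$, and within $3\varepsilon K_eU/4$ in each $z_e$, of a point of $Y^+$. The size bound follows from the standard formulation for the convex hull of a union of polytopes [3]. □

## 6 Conclusion

On planar networks, simultaneous convexification is a local task. Subnetworks of dual radius $r$ determine the global hull up to a worst-case error of order $r^{-1/2}$, whatever the size of the network, the flow bounds and the pipe laws. The neighborhoods that achieve this are built from adjacent meshes of the network, and pipes with little slack count as short. For Lipschitz laws and under the slack condition, the result gives underestimators of polynomial size that keep the separation problem of [14] convex and come with a guarantee for the whole network.

The constants are large, and we make no claim about computational performance. The guarantees concern the hull $Y$. When pressure equations are added as side constraints, the nearby point of $Y$ satisfies them only up to the stated error on each pipe.

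Two questions remain open. One is whether a suitable notion of neighborhood gives a similar theorem when arbitrarily many variable demands are spread over the faces. The other is whether Theorem 3 holds without the slack condition and without widening the bounds.

## References

1. Anstreicher, K.M., Burer, S.: Computable representations for convex hulls of low-dimensional quadratic forms. Math. Program. **124**, 33–43 (2010)
2. Baker, B.S.: Approximation algorithms for NP-complete problems on planar graphs. J. ACM **41**(1), 153–180 (1994)
3. Balas, E.: Disjunctive programming: properties of the convex hull of feasible points. Discrete Appl. Math. **89**, 3–44 (1998)
4. Ballerstein, M.: Convex Relaxations for Mixed-Integer Nonlinear Programs. Ph.D. thesis, ETH Zürich (2013)
5. Bienstock, D., Muñoz, G.: LP formulations for polynomial optimization problems. SIAM J. Optim. **28**(2), 1121–1150 (2018)
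6. Blekherman, G., Dey, S.S., Dunbar, A., Kocuk, B.: Copositive matrices with ordered off-diagonal entries. arXiv:2605.15970 (2026)
7. Boland, N., Dey, S.S., Kalinowski, T., Molinaro, M., Rigterink, F.: Bounding the gap between the McCormick relaxation and the convex hull for bilinear functions. Math. Program. **162**, 523–535 (2017)
8. Dey, S.S., Kocuk, B.: Convexification of a separable function over a polyhedral ground set. arXiv:2510.16595 (2025)
9. Distel, M.: Proper minor-closed classes of graphs have Assouad–Nagata dimension 2. Preprint (2023)
10. Khuller, S., Naor, J., Klein, P.: The lattice structure of flow in planar graphs. SIAM J. Discrete Math. **6**(3), 477–490 (1993)
11. Kinderlehrer, D., Pedregal, P.: Characterizations of Young measures generated by gradients. Arch. Ration. Mech. Anal. **115**, 329–365 (1991)
12. Klein, P., Plotkin, S.A., Rao, S.: Excluded minors, network decomposition, and multicommodity flow. In: Proceedings of STOC, pp. 682–690 (1993)
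13. Kohn, R.V., Müller, S.: Surface energy and microstructure in coherent phase transitions. Commun. Pure Appl. Math. **47**(4), 405–435 (1994)
14. Liers, F., Martin, A., Merkert, M., Mertens, N., Michaels, D.: Solving mixed-integer nonlinear optimization problems using simultaneous convexification: a case study for gas networks. J. Global Optim. **80**, 307–340 (2021)
15. Liu, C.-H.: Assouad–Nagata dimension of minor-closed metrics. arXiv:2308.12273 (2023)
16. Luedtke, J., Namazifar, M., Linderoth, J.: Some results on the strength of relaxations of multilinear functions. Math. Program. **136**, 325–351 (2012)
17. Mezei, B.F., Wrochna, M., Živný, S.: PTAS for sparse general-valued CSPs. In: Proceedings of LICS (2021). Full version: arXiv:2012.12607
18. Nash-Williams, C.St.J.A.: Decomposition of finite graphs into forests. J. London Math. Soc. **39**, 12 (1964)
19. Okumusoglu, B.C., Kocuk, B.: Global optimization of gas transportation and storage: convex hull characterizations and relaxations. arXiv:2503.15143 (2025)
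20. Robertson, N., Seymour, P.D.: Graph minors. III. Planar tree-width. J. Combin. Theory Ser. B **36**, 49–64 (1984)
21. Romero, M., Wrochna, M., Živný, S.: Treewidth-pliability and PTAS for Max-CSPs. In: Proceedings of SODA (2021)
22. Tawarmalani, M.: Inclusion certificates and simultaneous convexification of functions. Preprint (2010)
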